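# Plane Separation by Compass Alone: A Bounded Mohr–Mascheroni Theorem in Neutral Geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Mohr–Mascheroni theorem depends on the axiom of Archimedes, and no compass construction of bounded length intersects two arbitrary lines. Kellison's constructive axioms, however, postulate the intersection of two lines only where a segment crosses a line. We show that one fixed sequence of intersections of crossing circles, with no tests or loops, produces this point in every Hilbert plane satisfying the circle axiom, Archimedean or not. More generally, we characterize the point functions of a triangulated figure that such sequences compute. We deduce that, in these planes, the least number of compass steps needed to reach a point from a finite set is determined up to absolute constant factors. It is the least number of straightedge-and-compass steps, plus a term logarithmic in the distance of the point relative to the diameter of the set.

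## 1 Introduction

The Mohr–Mascheroni theorem says that *every point constructible with straightedge and compass is constructible with the compass alone*. It was proved by Mohr in 1672 [8] and by Mascheroni in 1797 [7]. Strommer later carried it to the hyperbolic plane [11] and to absolute geometry (see [9]).

As an algorithm, the theorem has a known defect. A compass step can at most double the diameter of a figure, while two lines through nearby points can meet arbitrarily far away. The construction must therefore contain a loop, and Kijne [6] observed that the theorem rests on the axiom of Archimedes. Uspenskiy and Shen [12] discuss the trouble this causes for the definition of a geometric construction. Alekhnovich and Belov [1] show that multiplying a segment by a large integer is asymptotically slower without the straightedge.

The axioms on which Kellison [5] builds a direct proof of the Steiner–Lehmus theorem avoid this obstruction. They contain no parallel postulate. Their only postulate for intersecting lines is *plane separation*, whose output lies between two of its inputs. So it makes sense to ask: *can plane separation be replaced by a fixed number of applications of the compass-compass postulate?* The question is delicate because that postulate accepts only circles that properly cross, and because neither similar triangles nor an unbounded search is available.

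In this paper, we show that the answer is yes, with one program for all Hilbert planes satisfying the circle axiom (Corollary 5.3). This follows from an exact criterion (Theorem 5.2). A point depending on a triangulated figure is computed by a branch-free compass program if and only if its coordinates are nonsingular square-root expressions and it stays within a fixed multiple of the figure's diameter. The criterion also determines the cost of giving up the straightedge, up to constant factors (Theorem 5.4). The overhead is governed by the distance of the *final* point, however far away the intermediate points lie.

To our knowledge, the criterion and the cost bound are new even for the real Euclidean plane. Several ingredients are classical: reflecting a point with two circles, intersecting equal circles centered at the ends of a diameter, and taking proportions from isosceles triangles [7]. We have not compared our auxiliary constructions step by step with Strommer's, and some may coincide with his. The demand for constructions without case distinctions follows Beeson [2].

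Sections 2–4 describe programs, coordinates, and the postulates. The main results are in Section 5. The elementary constructions they use are proved independently in Section 6. Our reasoning is classical and has not been machine-checked, but Section 7 shows that the plane separation program is constructively correct over the constructive reals.

## 2 Programs, Growth, and Triangulated Figures

A *plane* is an oriented model of Hilbert's plane axioms of incidence, order, and congruence that satisfies the circle axiom below. We write $\mathrm{Left}(w,pq)$ when $w$ lies strictly to the left of the directed line $pq$. We also write $pq$ for the length of a segment. Lengths can be added and compared, but need not be real numbers. We use freely the facts of Euclid I.1–28, which hold in every plane [4].

Let $(a;b)$ be the circle with center $a$ through $b$. The circles $(a;b)$ and $(c;d)$ *cross* if $ab$, $cd$, and $ac$ satisfy the three strict triangle inequalities. The *circle axiom* says that crossing circles meet. They then have exactly one common point on each side of $ac$. Conversely, two circles with distinct centers cross if they share a point off the line of centers.

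**Definition 2.1 (Compass program).** A *compass step* takes available points $a,b,c,d$ such that $(a;b)$ and $(c;d)$ cross, and adjoins their common point to the left of $ac$. A *compass program* is a fixed finite list of such steps, with a designated output. It *computes* a point on a class of inputs if, on each input, every step is applied to crossing circles and the output is that point.

Exchanging the two circles gives the point on the right. A program must make this choice in advance.

**Lemma 2.2 (Growth).** *A sequence of $k$ compass steps multiplies the diameter of a finite set by at most $2^k$.*

*Proof.* Each new point is within the current diameter of an old point. ∎

Some nondegeneracy of the input is necessary. If an input $w$ may lie anywhere, then the first step mentioning $w$ fails for some position of $w$, since a radius or the distance between the centers can be made zero.

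**Definition 2.3 (Triangulated figure).** A *triangulated figure* is a list of points $p_1,\dots,p_n$ built as follows. It begins with $p_1\ne p_2$ and the *edge* $p_1p_2$. Each later $p_k$ satisfies $\mathrm{Left}(p_k,p_ip_j)$ for an existing edge $p_ip_j$, taken in either direction, and contributes the edges $p_ip_k$ and $p_jp_k$. The list of pairs $(i,j)$ is the *pattern*. A *domain* is any class of triangulated figures with one pattern.

The figures of a domain may lie in different planes. We write $o=p_1$, $e=p_2$, and $\ell=oe$.

## 3 Coordinates and Metric Relations

### 3.1 Coordinates

We use the following part of Pejas's description of Hilbert planes. The normalization of $o$ and $e$ is obtained by a motion and a rescaling.

**Theorem 3.1 (Pejas [10]).** *Given distinct points $o,e$ of a plane, there are an ordered Pythagorean field $K$, a constant $\kappa\in K$, and an identification of the plane with a convex subset of $K^2$ such that $o=(0,0)$, $e=(1,0)$, and the following hold.*

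1. *Collinearity, betweenness, and leftness are the usual ones, as are angles at $o$ and rotations about $o$.*
2. *Every point $p$ satisfies $1+\kappa|p|^2>0$. If $\kappa>0$, then $\kappa|p|^2$ is infinitesimal.*
3. *If $\kappa=0$, congruence is Euclidean. Otherwise, segments $pq$ are congruent exactly when they give the same value to the positive quantity*
$$\frac{1+\kappa\,p\cdot q}{\sqrt{(1+\kappa|p|^2)(1+\kappa|q|^2)}}.$$

The circle axiom implies that a line through an interior point of a circle meets the circle [4]. Hence $1-t^2$ is a square whenever $|t|<1$. Every positive element of $K$ has the form $(1-t^2)/(1+t)^2$ with $|t|<1$, and so is a square.

From now on, each figure comes with a choice of such coordinates.

### 3.2 Lengths and Angles

For a length $r$, let $(\tau,0)$ be the point of the ray $oe$ at distance $r$ from $o$, and put
$$C(r)=\frac1{\sqrt{1+\kappa\tau^2}},\qquad S(r)=\tau C(r),\qquad V(r)=\frac{S(r)^2}{1+C(r)}.$$
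For $\kappa=0$ these are $1$, $\tau$, and $\tau^2/2$. In general, $S$ and $V$ are strictly increasing, $C=1-\kappa V$, and $S(\ell)=C(\ell)$. Part 2 of Theorem 3.1 gives $C>3/4$.

Suppose sides $r,s$ enclose an angle $\theta$, with $0\le\theta\le\pi$, and the opposite side is $z$. Placing the vertex at $o$ and using part 3 gives the law of cosines:
$$V(z)=V(r)+V(s)-\kappa V(r)V(s)-S(r)S(s)\cos\theta. \tag{1}$$
For $r=s$ it becomes
$$V(z)=S(r)^2(1-\cos\theta). \tag{2}$$
Taking $\theta=\pi$ yields
$$V(2r)=2S(r)^2,\qquad C(2r)=2C(r)^2-1,\qquad S(2r)=2S(r)C(r). \tag{3}$$

Let $r\oplus s$ be the hypotenuse of the right triangle with legs $r$ and $s$. By (1),
$$V(r\oplus s)=V(r)+V(s)-\kappa V(r)V(s)=V(r)+C(r)V(s).$$
Thus $\oplus$ is commutative, associative, and strictly increasing in each argument. Also $r<r\oplus s<r+s$. For $h>r$, let $h\ominus r$ be the unique $s$ with $r\oplus s=h$.

### 3.3 Regular Functions

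A *function* on a domain $\Omega$ assigns to each figure an element of its field. Point, length, and angle functions are defined likewise. An inequality between functions is always meant to hold at every figure of $\Omega$.

**Definition 3.2 (Regular function).** A ring of functions is *closed* if it contains $1$ and $\kappa$, the reciprocals of its nowhere-zero members, and the square roots of its strictly positive members. The *regular* functions form the smallest closed ring containing the coordinates of $p_1,\dots,p_n$.

**Lemma 3.3.** *Let $R$ be a closed ring, and let $p,q,w$ be point functions.*

(a) *If the coordinates of $p$ and $w$ are in $R$, then $V(pw)\in R$.*

(b) *If $\mathrm{Left}(w,pq)$, and $R$ contains $V(pw)$, $V(qw)$, and the coordinates of $p$ and $q$, then it contains the coordinates of $w$.*

*Proof.* For a point $(x,y)$, put
$$Z=(1+\kappa(x^2+y^2))^{-1/2},\quad X=xZ,\quad Y=yZ,\quad W=\frac{X^2+Y^2}{1+Z}.$$
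Then $Z=1-\kappa W$ and
$$X^2+Y^2+\kappa W^2-2W=0. \tag{4}$$
So $x,y\in R$ if and only if $X,Y,W\in R$. Applying (1) at the vertex $o$ gives
$$V(pw)=W_p+Z_pW_w-X_pX_w-Y_pY_w, \tag{5}$$
which proves (a).

For (b), let $\mu=(X_p,Y_p,Z_p)\times(X_q,Y_q,Z_q)$ and $\nu=(\mu_1,\mu_2,-\mu_3)$. Since $p\ne q$, we have $(\mu_1,\mu_2)\ne(0,0)$. Equation (5) for $p$ and for $q$ confines $(X_w,Y_w,W_w)$ to a line $\lambda+t\nu$. Choose $\lambda$ with $\lambda\cdot\nu=0$. Its entries are in $R$ by Cramer's rule, the determinant being $\pm\mu\cdot\mu$.

On this line, (4) reads $A_2t^2+A_1t+A_0=0$, with coefficients in $R$ and
$$A_2=\mu_1^2+\mu_2^2+\kappa\mu_3^2.$$
If $\kappa\ge0$, then $A_2>0$. If $\kappa<0$, the identity $\mu_3=-\mu_1x_p-\mu_2y_p$ and the Cauchy–Schwarz inequality give $A_2\ge(\mu_1^2+\mu_2^2)(1+\kappa|p|^2)>0$.

The point $w$ and its mirror image in $pq$ give two distinct roots, so the discriminant is strictly positive. Leftness is positivity of $\mu\cdot(X,Y,1-\kappa W)$, which is an affine function of $t$ with slope $A_2$. Hence $w$ always corresponds to the larger root, and that root is in $R$. ∎

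## 4 The Construction Postulates

Kellison's construction postulates, with their numbering in [5], are as follows. Read classically, with apartness as inequality, they hold in every plane. Here $B$ denotes non-strict betweenness.

- **C1 (Cotransitivity).** If $a\ne b$, then $a\ne c$ or $b\ne c$.
- **C2 (Plane separation).** If $\mathrm{Left}(u,ab)$ and $\mathrm{Left}(v,ba)$, there is a point $x$ on the line $ab$ with $B(uxv)$.
- **C3 (Non-triviality).** There are two distinct points.
- **C4 (Straightedge-compass).** If $a\ne b$ and $B(cbd)$, there is a point $u$ with $cu=cd$ and $B(abu)$, distinct from $b$ if $d$ is.
- **C5 (Compass-compass).** If $(a;b)$ and $(c;d)$ cross, they have a common point to the left of $ac$.

In [5], crossing is expressed by saying that the centers are distinct and each circle has a point strictly inside the other. This is equivalent to our definition. The output does not depend on those two witnesses, and we do not require a program to construct them. An application of C5 is then exactly a compass step.

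Of the three intersection postulates, only C2 is a candidate for elimination. This remains true if programs are allowed to be finite trees branching on C1. A run of such a program may follow any branch whose disjunct is true, and every run must be correct.

**Proposition 4.1.** *In the real Euclidean plane, no finite program using C1, C2, and C4 computes the point of C5. No finite program using C1, C2, and C5 computes the point of C4.*

*Proof.* From two points, C2 and C4 produce only points on their line, whereas C5 produces an equilateral triangle.

For the second claim, take $a=(-1,0)$, $b=c=(0,0)$, and $d=(t,0)$. The point required by C4 is $(|t|,0)$. Fix a run at $t=0$. All its conditions are open, and the outputs of C2 and C5 depend analytically on their inputs. The same path is therefore a run for all small $t$, with output analytic in $t$. But $|t|$ is not analytic. ∎

## 5 The Bounded Mohr–Mascheroni Theorem

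Fix a domain $\Omega$. A point function is *constructible* if one compass program computes it on $\Omega$. A positive length function $r$ is constructible if the point $[r]$ of the ray $oe$ at distance $r$ from $o$ is. An angle function is constructible if it equals $\angle eow$ for a constructible point $w$ with $\mathrm{Left}(w,oe)$.

Theorem 6.7 supplies the following tools.

- **(T1)** The edges of the figure have constructible lengths. If $r,s$ are constructible, so is $r+s$, and so is $r\ominus s$ when $r>s$.
- **(T2)** If the three sides of a nondegenerate triangle are constructible, so are its angles. If two sides and the included angle are constructible, so is the third side.
- **(T3)** Half of a constructible angle is constructible. So are the double and the complement of a constructible acute angle.
- **(T4)** For each constructible length $L$ there are constructible points $p,q$ with the following property. Every point function $f$ with $of<L$ has $0<pf,qf<3L$, and $f$ is constructible if these two lengths are.

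### 5.1 Arithmetic Without Similar Triangles

Let $G$ be the multiplicative group generated by the ratios $S(r)/S(s)$, where $r,s$ are constructible lengths. Let $P$ be the set of functions $g\sin\varphi$, where $g\in G$ and $\varphi$ is a constructible acute angle. Clearly $GP=P$.

**Lemma 5.1 (Arithmetic).**

(a) *Every $\alpha\in P$ with $\alpha<1$ is the sine of a constructible acute angle, and hence also the cosine of one.*

(b) *The set $P$ contains $G$. It is closed under sums, products, reciprocals, square roots, and differences $\alpha-\beta$ with $\alpha>\beta$.*

*Proof.* **Scaling a sine.** First let $\alpha=(S(r)/S(s))\sin\varphi<1$. The isosceles triangle with legs $r$ and apex angle $2\varphi$ has a constructible base $z$. By (2) and (3),
$$V(z)=2S(r)^2\sin^2\varphi<2S(s)^2=V(2s).$$
So $s,s,z$ are the sides of a nondegenerate triangle. Half of its apex angle is constructible and, by (2), has sine $\alpha$.

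In general, write $\alpha=\sin\varphi\prod_i S(r_i)/S(s_i)$. By (T1), there is a constructible $L$ greater than all the $r_i$ and $s_i$. Multiply $\sin\varphi$ first by the factors $S(r_i)/S(L)<1$, and then by the factors $S(L)/S(s_i)>1$. Every intermediate value is below $1$, so the first case applies each time. This proves (a).

**Normalizing.** For finitely many members of $P$, there is a $g\in G$ with $g<1$ that multiplies each of them to a value below $1/4$. Indeed, write them as above with a common $L$, and take
$$g=\left(\frac{S(\ell)}{S(2\ell)}\right)^{4}\prod_i\frac{S(s_i)}{S(L)},$$
where the product runs over all their denominators. The first factor is $(2C(\ell))^{-4}<(2/3)^4<1/4$.

**The unit.** By (2) and (3), half the angle of the equilateral triangle with side $2\ell$ has sine $S(\ell)/S(2\ell)\in G$. Hence $1\in P$ and $G\subseteq P$.

**Differences.** After normalizing, assume $\beta<\alpha<1/4$. By (a), both are cosines of constructible angles. The isosceles triangles with legs $\ell$ and these apex angles have constructible bases $z,h<2\ell$, where
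$$V(z)=S(\ell)^2(1-\alpha),\qquad V(h)=S(\ell)^2(1-\beta).$$
Since $V(z)/V(\ell)=(1+C(\ell))(1-\alpha)>21/16$, we have $\ell<z<h$. Put $s=h\ominus\ell$. The lengths $\ell,s,z$ satisfy the strict triangle inequalities, because
$$z<h<\ell+s,\qquad \ell<z,\qquad s<h<2\ell<\ell+z.$$
The angle $\theta$ between the sides $\ell$ and $s$ is therefore constructible. By (1),
$$S(\ell)S(s)\cos\theta=V(h)-V(z)=S(\ell)^2(\alpha-\beta).$$
So $\theta$ is acute, and $\alpha-\beta=(S(s)/S(\ell))\cos\theta\in P$.

**Sums.** After normalizing, use $\alpha+\beta=1-((1-\alpha)-\beta)$.

**Square roots.** After multiplying by a square in $G$, assume $\alpha<1/4$. Then $1-2\alpha\in P$, so $1-2\alpha=\cos\theta$ for a constructible angle $\theta$. Hence $\sqrt\alpha=\sin(\theta/2)\in P$.

**Reciprocals and products.** Let $\Sigma\subseteq P$ be the set of nonempty finite sums of members of $G$. For $\alpha<1/4$, take $\theta$ as in the last paragraph. Let $z$ be the base of the isosceles triangle with legs $\ell$ and apex angle $\theta$. Then $V(z)=2\alpha S(\ell)^2$, so
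$$S(z)^2=V(z)(1+C(z))=\alpha S(\ell)^2\,(2+2C(z)).$$
By (3), this says
$$\frac1\alpha=\left(\frac{S(\ell)}{S(z)}\right)^2\left(1+1+\frac{S(2z)}{S(z)}\right)\in\Sigma .$$
By normalizing, $1/\alpha\in\Sigma\subseteq P$ for every $\alpha\in P$. Applying this to $1/\alpha$ gives $\alpha\in\Sigma$. Thus $P=\Sigma$, which is closed under products. ∎

### 5.2 The Criterion

**Theorem 5.2 (Bounded Mohr–Mascheroni).** *Let $f$ be a point function on a domain $\Omega$ of triangulated figures, and let $D$ denote the diameter of the figure. A single compass program computes $f$ on $\Omega$ if and only if*

1. *the coordinates of $f$ are regular, and*
2. *there is a positive integer $N$ with $of\le N\cdot D$ throughout $\Omega$.*

*Proof.* The conditions are necessary by Lemmas 3.3 and 2.2, applied along the program.

For sufficiency, let $R=\{\alpha-\beta:\alpha,\beta\in P\}$. By Lemma 5.1, $R$ is a ring whose strictly positive members are exactly the members of $P$. It contains their square roots. If $\rho\in R$ is nowhere zero, then $\rho^2\in P$, so $1/\rho=\rho/\rho^2\in R$.

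For every constructible length $r$, the ring $R$ contains
$$C(r)=\frac{S(2r)}{2S(r)},\qquad S(r)=\frac{S(r)}{S(\ell)}\,C(\ell),\qquad V(r)=\frac{S(r)^2}{1+C(r)}.$$
It also contains $\kappa=C(\ell)^{-2}-1$, so it is closed. By (T1), Lemma 3.3(b), and induction along the pattern, it contains the coordinates of every $p_k$. Hence $R$ contains all regular functions.

Let $L$ be $N+1$ times the sum of the edge lengths. It is constructible, and $of<L$ by the triangle inequality. Take $p,q$ from (T4). They have regular coordinates by the necessity of condition 1.

Let $r$ be either $pf$ or $qf$. Then $V(r)\in R$ by Lemma 3.3(a), and $0<V(r)<V(3L)<S(3L)^2$. By Lemma 5.1(a),
$$1-\frac{V(r)}{S(3L)^2}$$
is the cosine of a constructible angle. By (2), the isosceles triangle with legs $3L$ and this apex angle has base $r$. So both $pf$ and $qf$ are constructible, and (T4) gives $f$. ∎

**Corollary 5.3 (Plane separation by compass).** *Each of the following is computed by one compass program, valid in all planes:*

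(a) *the point of C2, from $a,b,u,v$ with $\mathrm{Left}(u,ab)$ and $\mathrm{Left}(v,ba)$;*

(b) *the midpoint of two distinct points;*

(c) *the foot of the internal bisector at $a$ of a triangle with $\mathrm{Left}(c,ab)$.*

*Proof.* For (a), the hypothesis says exactly that $a,b,u,v$ is a triangulated figure. Write $u=(u_1,u_2)$ and $v=(v_1,v_2)$, so that $u_2>0>v_2$. Then
$$x=\left(\frac{u_2v_1-u_1v_2}{u_2-v_2},\,0\right)$$
is regular, and $ax\le au+uv\le2D$.

For (b), equation (3) shows that the midpoint of $oe$ is $\bigl(1/(1+\sqrt{1+\kappa}),\,0\bigr)$. It lies within $D$ of $o$.

For (c), the angle $bac$ is constructible by (T1) and (T2). So (T3) gives a point $w$ on its internal bisector. Now apply (a) to $a,w,c,b$. ∎

In particular, the compass alone draws the points of the Steiner–Lehmus figure from an oriented triangle, in a number of steps independent of the triangle and of the plane.

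### 5.3 The Cost of Giving Up the Straightedge

A *classical step* adjoins a common point of two distinct curves. Each curve is either a line through two available points or a circle $(a;b)$ with $a\neq b$ available. In the next theorem the input need not be triangulated, and the sequence of steps may depend on the input.

**Theorem 5.4 (Cost).** *There is an absolute constant $c_0$ with the following property. Let $F$ be a finite set of diameter $D>0$ in a plane, and let $q\notin F$ be obtainable from $F$ by classical steps. Define:*

- *$n$, the least number of classical steps that produce $q$;*
- *$k$, the least number of compass steps that produce $q$;*
- *$m$, the least integer $m\ge0$ such that $q$ is within $2^mD$ of a point of $F$.*

*Put $k=\infty$ or $m=\infty$ if no such number exists. Then*
$$\max(n,m)\le k\le c_0(n+m).$$

*Proof.* Compass steps are classical steps, so $n\le k$. Lemma 2.2 gives $m\le k$.

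For the upper bound, assume $m$ is finite. Choose $o,e\in F$ with $oe=D$, and take coordinates. We store each $\xi\in K$, however large, as the point
$$\langle\xi\rangle=\frac{(\xi,1)}{\sqrt{1+\xi^2}}$$
on the circle $(o;e)$. This point is always to the left of $oe$, and $\xi$ is the quotient of its coordinates.

**Arithmetic.** The figure $o,e,\langle\xi\rangle,\langle\eta\rangle$ is triangulated. Theorem 5.2 therefore gives fixed programs, valid in all planes, for
$$\langle\xi\pm\eta\rangle,\qquad\langle\xi\eta\rangle,\qquad\langle\xi/\eta\rangle\ \ (\eta\ne0),\qquad\langle\sqrt\xi\,\rangle\ \ (\xi>0).$$
It also gives programs producing $\langle0\rangle$, $\langle1\rangle$, and $\langle\kappa\rangle$ from $o,e$.

**Input.** Let $e'$ be the left apex of the equilateral triangle on $oe$. Any $w\in F$ is off at least one of the three side lines of this triangle. So $o,e,e',w$ is triangulated with one of six patterns. For each pattern, Theorem 5.2 gives fixed programs for $\langle x_w\rangle$ and $\langle y_w\rangle$. The $n$ classical steps use at most $4n$ points of $F$, so storing their coordinates costs $O(n)$ steps.

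**Simulation.** The coordinates of the point adjoined by a classical step are obtained from earlier coordinates and $\kappa$ by a bounded number of the operations above:

- For two lines, use Cramer's rule.
- For a line and a circle, substitute a parametrization of the line into the quadratic equation of the circle given by Theorem 3.1. The resulting polynomial has degree at most two, and is nonzero because a circle contains no line. Take the appropriate root, omitting the square root if the discriminant is zero.
- For crossing circles, use the formulas in the proof of Lemma 3.3.
- For tangent circles, the common point is on the line of centers, so the second case applies.

Thus $O(n)$ compass steps produce $\langle x_q\rangle$ and $\langle y_q\rangle$. The intermediate points themselves need not be drawn.

**Output.** By $m+1$ half-turns (Lemma 6.2), construct the point $e^*$ of the ray $oe$ at distance $2^{m+1}D$ from $o$. Then $oq\le oe^*$. Rescale the coordinates so that $e^*=(1,0)$. If the two stored points now have coordinates $(s_1,t_1)$ and $(s_2,t_2)$, then
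$$q=\sqrt{s_1^2+t_1^2}\;\left(\frac{s_1}{t_1},\frac{s_2}{t_2}\right).$$
Consider all figures consisting of $o,e^*$ and two points to the left of $oe^*$ for which this formula gives a point of the plane within $oe^*$ of $o$. Theorem 5.2, applied to this domain, gives one last fixed program, which produces $q$. ∎

**Corollary 5.5.** *Let $F$ be a finite set of at least two points in a plane.*

(a) *The points obtainable from $F$ by compass steps are exactly those obtainable by classical steps that lie within an integer multiple of the diameter of $F$ from $F$.*

(b) *A point obtained from $F$ by $n$ applications of C2, C4, and C5 is obtained by at most $2c_0n$ compass steps, which may depend on the input.*

*Moreover, the unrestricted Mohr–Mascheroni theorem holds in a plane if and only if the plane is Archimedean.*

*Proof.* Part (a) is immediate. For (b), each application is a classical step or returns an old point, and it at most doubles the diameter. Hence $m\le n$.

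In an Archimedean plane, the restriction in (a) is vacuous. In any other plane, take a right triangle whose leg $oq$ exceeds every integer multiple of its other leg $ow$. Let $F$ consist of $o$, $w$, and the points on $oq$ and $wq$ at distance $ow$ from $o$ and $w$, respectively. Its diameter is at most $3\,ow$. One classical step produces $q$, but by (a) no sequence of compass steps does. ∎

## 6 Auxiliary Compass Constructions

This section uses nothing from Section 5 except the definitions of constructibility. In each lemma, "we can construct" means that one compass program works in all planes, for all inputs satisfying the hypothesis. Either apex of the equilateral triangle on $pq$ is one step, using $(p;q)$ and $(q;p)$.

**Lemma 6.1 (Mirror).** *From $p,q,w$ with $wp<wq$, we can construct the reflection of $w$ in the perpendicular bisector of $pq$.*

*Proof.* The two equilateral apexes $u,v$ on $pq$ span the bisector. The point $w$ lies strictly on the same side of $uv$ as $p$. So $(u;w)$ and $(v;w)$ cross, and we take their common point on the side of $q$. ∎

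**Lemma 6.2 (Half-turn).** *From $p\ne q$, we can construct the reflection of $q$ in the point $p$.*

*Proof.* Let $u,v$ be the equilateral apexes on $pq$. Let $y$ be the equilateral apex on $uv$ on the side of $q$. It lies on the line $pq$.

The altitude of an equilateral triangle exceeds half its side, by Euclid I.19. Writing $M$ for the unconstructed common midpoint of $pq$ and $uv$, we get $My>Mu>Mq$. So $q$ lies strictly between $p$ and $y$.

Reflect $p$ in the perpendicular bisector of $qy$. This gives a point beyond $y$, at distance $pq$ from $y$. Reflect that point in the perpendicular bisector of $yp$. This gives the point beyond $p$ at distance $pq$. Lemma 6.1 applies to both reflections. ∎

**Lemma 6.3 (Leg).** *Let $p\ne q$. From $p,q,w$, we can construct the point on either prescribed ray perpendicular to $pq$ at $p$ whose distance from $p$ is*

(a) *$qw\ominus pq$, provided $qw>pq$;*

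(b) *$pw\ominus pq$, provided $pw>pq$ and $\angle qpw$ is right, obtuse, or straight.*

*Proof.* In (a), $w\ne p$, so we can reflect $q$ and $w$ in $p$ to obtain $q^*$ and $w^*$. The circles $(q;w)$ and $(q^*;w^*)$ have equal radii greater than $pq$, and their centers are $2\,pq$ apart. They cross at the two required points.

In (b), equation (1) gives $wp<wq$. Lemma 6.1 produces $w'$ with $qw'=pw$. Apply (a) to $p,q,w'$. ∎

To *mark* a length on a ray from $p$ is to construct the point of the ray at that distance from $p$.

**Lemma 6.4 (Quarter-turn).** *From $p\ne q$, we can construct the image of $q$ under either prescribed quarter-turn about $p$.*

*Proof.* Call the line $pq$ the first axis, and its perpendicular at $p$ the second. By Lemma 6.2, a length marked on one ray of an axis can be marked on the other. Lemma 6.3(b) then gives the following rule. If $s$ is marked on one axis and $s'>s$ on either axis, then $s'\ominus s$ can be marked on the axis perpendicular to that of $s$.

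Let $r=pq$. Mark $h=2r$ on the first axis by reflecting $p$ in $q$. Since $h>r\oplus r$, the rule marks in turn:

1. $h\ominus r$ on the second axis;
2. $t=(h\ominus r)\ominus r$ on the second axis;
3. $h\ominus t=r\oplus r$ on the first axis;
4. $(r\oplus r)\ominus r=r$ on the second axis. ∎

**Lemma 6.5 (Laying off).** *From $p\ne q$ and a point $w$ strictly on a prescribed side of $pq$, we can mark $pw$ on the ray $pq$.*

*Proof.* The *cross* of a point other than $p$ consists of the ray from $p$ through it and the three images of this ray under repeated quarter-turns. By Lemma 6.4, a length marked on one ray of a cross can be marked on all four.

Put $r=pq$ and $s=pw$. Turn $w$ about $p$ through a right angle to a point $w'$, counterclockwise if $w$ is on the left and clockwise if it is on the right. Then $\angle qpw'$ is obtuse or straight. By (1), the length $h=qw'$ exceeds $r\oplus s$.

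Lemma 6.3(a) marks $h\ominus r$ on the cross of $q$, and $h\ominus s$ on the cross of $w'$. Put the latter mark on the ray $pw'$. Since $h\ominus s>r$, Lemma 6.3(b) marks
$$t=(h\ominus s)\ominus r$$
on the cross of $q$.

Now $t$ and $h\ominus r=t\oplus s$ are both on the cross of $q$. Place them on perpendicular rays. Lemma 6.3(b) marks $(t\oplus s)\ominus t=s$ on this cross, and hence on the ray $pq$. ∎

**Lemma 6.6 (Change of center).** *From $p\ne q$ and a point $w\ne p$ on the ray $pq$, we can mark $pw$ on either prescribed ray from $q$ along the line $pq$.*

*Proof.* Reflect $w$ in $p$, and reflect the result in the perpendicular bisector of $pq$. This marks $pw$ beyond $q$. A half-turn about $q$ gives the other mark. ∎

**Theorem 6.7 (Tools).** *Properties (T1)–(T4) hold on every domain.*

*Proof.* Let $p,q$ be constructible points that are distinct throughout the domain. Call $(p,q)$ *linked* if the length functions that can be marked on the ray $pq$ are exactly the constructible ones. The pair $(o,e)$ is linked by definition, and a linked pair has constructible length. If $(p,q)$ is linked, then:

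1. $(q,p)$ is linked, by Lemma 6.6 in both directions.
2. $(p,w)$ is linked for every constructible $w$ that lies always on the open ray $pq$, or always strictly on one side of $pq$. The latter case is Lemma 6.5 in both directions.
3. A point function $f$ lying always strictly on one side of $pq$ is constructible if $pf$ and $qf$ are. Indeed, mark these radii at $p$ and $q$ and take one compass step.

**(T1).** All edges are linked, by 1 and 2. Lemma 6.6, applied to $o,[r],[s]$, gives $[r+s]$. A half-turn, Lemma 6.3(b), and a quarter-turn give $[r\ominus s]$.

**(T2).** Given sides $r,s,z$, apply 3 to the linked pair $(o,[r])$. This constructs the triangle on the left of $oe$, and with it the angle between $r$ and $s$.

Conversely, let $r$, $s$, and $\angle eow$ be given. The pair $(o,w)$ is linked, so we can mark $s$ on the ray $ow$, obtaining $w'$. By 1 and 2, the pair $([r],w')$ is linked. Its length is the third side.

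**(T3).** Let the angle be $\angle eow$. By Lemma 6.5, assume $ow=\ell$. Since $o$ is to the left of $ew$, the right equilateral apex on $ew$ lies on the internal bisector. If the angle is acute, reflecting $e$ in the line $ow$ gives its double. Reflecting $w$ in the line $oe$ and making a counterclockwise quarter-turn about $o$ gives its complement. Each reflection is one compass step, since the point lies on a known side of the line.

**(T4).** Let $p=[L]$, and let $q$ be the image of $o$ under the counterclockwise quarter-turn about $p$. Then $(p,q)$ is linked, and every point of the line $pq$ is at distance at least $L$ from $o$. If $of<L$, then $f$ is strictly on the same side of $pq$ as $o$. Also $pf<2L$ and $qf<3L$ by the triangle inequality. Now apply 3. ∎

## 7 Correctness over the Constructive Reals

In the model of [5], points are pairs of constructive real numbers. Equality and order are undecidable there, so the absence of tests in our program matters.

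**Theorem 7.1.** *The program of Corollary 5.3(a) is constructively correct in this model. Under the hypothesis of C2, the hypothesis of C5 holds at every step, and the output satisfies the conclusion of C2.*

*Proof.* We use the standard transfer through the Positivstellensatz, in the following form [3]. Suppose that a system $h_j=0$, $f_i>0$, $g\le0$ of rational polynomials has no real solution. Then there is an identity
$$gQ_1=M+Q_0+I \tag{6}$$
over $\mathbb Q$. Here $M$ is a product of the $f_i$, the polynomials $Q_0,Q_1$ are sums of products of squares and of the $f_i$, and $I$ is in the ideal generated by the $h_j$.

Fix a step of the program. The hypothesis of C2 and the conclusions of the earlier steps form a system $h_j=0$, $f_i>0$ in the coordinates. Let $r,s$ be the radii at this step and $z$ the distance between the centers. Then
$$g=(r+s+z)(-r+s+z)(r-s+z)(r+s-z)$$
is a polynomial in the coordinates. By Corollary 5.3, it is positive at every real solution of the system, so an identity (6) exists.

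Evaluating this identity at constructive reals gives $gQ_1\ge M>0$ and $Q_1\ge0$. Hence $g>0$, and each of its four factors is apart from zero. The first factor is positive. No two of the others can be negative, since their sum is nonnegative, so all are positive. The centers are therefore apart. Laying off each radius from its center toward the other center gives the witnesses required by C5.

In [5], collinearity and betweenness are defined negatively. In the model, the conclusion of C2 is thus a conjunction of negations of strict polynomial inequalities. Adjoin any one of these inequalities to the system for the whole program. The result has no real solution, so (6) with $g=0$ gives an identity $0=M+Q_0+I$. This identity refutes the adjoined inequality constructively. ∎

## 8 Conclusion

Exactly one of Kellison's three intersection operations is computed by a fixed program in the other two. It is plane separation, and crossing circles alone compute it in every Hilbert plane with the circle axiom. In those planes, the straightedge saves more than a constant factor only when the point sought is far from the given ones.

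We have eliminated C2 as an operation. Our verification takes place in planes where C2 is true, and we do not know whether the sentence C2 follows from the remaining axioms of [5]. We have also made no attempt to shorten the programs, which are long. A short compass program for plane separation would be a natural candidate for checking in a proof assistant.
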